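\documentclass[reqno,10pt]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\caR}{\mathcal{R}}
\newcommand{\caT}{\mathcal{T}}
\newcommand{\caW}{\mathcal{W}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Sym}{Sym}

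\title{Sharp Threshold for Recovery of the Covariance\\ in the Multiplicative Rectangular Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an arbitrary well-conditioned covariance matrix $\Sigma$ from $Y=\Sigma^{1/2}X$, where $X$ is an $M\times N$ matrix with i.i.d.\ entries and $M/N\to d_0\in(0,\infty)$. With Gaussian noise, no estimator is consistent. We find the sharp threshold for consistency for every noise law with finite moments and no singular continuous part. It is $d_0=\min\{1,2p\}$, where $p$ is the total mass of the atoms. Below the threshold, $\Sigma$ can be estimated in operator norm, and it can be recovered exactly if some atom is nonzero. Above it, even the normalized Frobenius risk stays positive. If the square root of $\Sigma$ is left unspecified, the threshold is $p$. We also show that linear programming achieves recovery from $O(M)$ samples. For a regular noise density with Fisher information $F$, the limiting minimax risk is asymptotic to $2d_0/(1+F)$ as $d_0\to0$, and for uniform noise it is of order $d_0^2$.
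\end{abstract}

\section{Introduction}\label{sec:intro}

Much of high-dimensional multivariate analysis is carried out in the model
\begin{equation}\label{eq:model}
Y=\Sigma^{1/2}X,
\end{equation}
where $\Sigma$ is an unknown $M\times M$ covariance matrix, $X$ is an $M\times N$ matrix of i.i.d.\ standardized entries, and $M/N\to d_0\in(0,\infty)$. In this regime the sample covariance matrix $S=YY^T/N$ is inconsistent. Its eigenvalues spread out, and principal component analysis (PCA) misses any spike below the Baik--Ben Arous--P\'ech\'e (BBP) threshold \cite{BBP}. Shrinking the eigenvalues of $S$ reduces the error but does not remove it \cite{LP,LW}. These phenomena are universal, that is, they do not depend on the law of the entries of $X$.

Universality is a property of $S$, however, and $S$ is in general not sufficient for non-Gaussian data. Jung, Chung, and Lee \cite{JCL} call \eqref{eq:model} with $\Sigma=I+\lambda uu^T$ the \emph{multiplicative model}. They proved that an entrywise transformation of $Y$, built from the score function of the noise, lowers the BBP threshold in this model. Their argument is perturbative: the spike moves each entry by $o(1)$, so the law of the noise remains visible in $Y$. For a general $\Sigma$, the entries of $X$ are mixed at order one and there are about $M^2/2$ unknown parameters. This leads to two questions.
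\begin{itemize}
\item For which noise laws and which $d_0$ can a covariance matrix with no structure be estimated consistently?
\item When it cannot, how much can be gained over the sample covariance matrix?
\end{itemize}
We answer the first question for all laws without a singular continuous part, and the second for small $d_0$.

\subsection{Main contributions}\label{subsec:main}

Let $p$ be the total mass of the atoms of the noise law. Our results hold uniformly over all $\Sigma$ with a bounded condition number.
\begin{itemize}
\item We prove that the threshold for consistent estimation is $d_0=\min\{1,2p\}$ (Theorem \ref{thm:threshold}). For example, with Rademacher noise, $(1+\eps)M$ samples determine $\Sigma$ exactly, while $(1-\eps)M$ samples leave an error of order one. If the noise has a density, however rough, consistency is impossible at every $d_0>0$.
\item We give a polynomial-time algorithm that recovers $\Sigma$ from $O(M)$ samples for every law with an atom. It is stable under perturbation of the data (Theorem \ref{thm:LP}).
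\item For a regular density with Fisher information $F$, we prove that the minimax risk is $2/(1+F)$ times the worst-case risk of $S$ as $d_0\to0$ (Theorem \ref{thm:slope}). For densities with a hard edge, the risk is of smaller order, which we determine (Theorem \ref{thm:edge}).
\end{itemize}

The value $2p$ can be guessed by counting. Set $\Theta=\Sigma^{-1/2}$. An entry $X_{ij}$ that falls on an atom $\alpha$ gives the linear equation $(\Theta Y)_{ij}=\alpha$. There are about $pMN$ such equations and $M^2/2$ unknowns, and the two numbers agree at $d_0=2p$.

The count is not a proof, and it gives the wrong answer when $p>1/2$. All equations from one column share the same coefficient vector, so the system is degenerate whenever $N<M$. We must show that there is no other obstruction, for every $\Sigma$ and not just a generic one. Moreover, the positions of the atoms are unobserved and depend on the coefficients. For the converse, non-uniqueness of the solution does not by itself imply an error of order one, and arguments based on relative entropy are not directly available, since the laws of $Y$ for different $\Sigma$ may be mutually singular.

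\subsection{Related works}

Entrywise transformations for additive spiked models were studied in \cite{LKZ,PWBM}; it is noted in \cite{PWBM} that discrete noise makes a rank-one spike easy to detect. Optimal weak detection in the additive rectangular model was recently obtained in \cite{CL,CHL}. The multiplicative model was treated in \cite{JCL} for rank one and in \cite{JCL2} for finite rank. These works concern a bounded number of spikes.

For general $\Sigma$, nonlinear shrinkage \cite{LP,LW,LinPan} is optimal among rotation-equivariant estimators, and its limiting loss does not depend on the noise law. The usual minimax lower bounds, such as those in \cite{CZZ}, are proved with Gaussian data. We are not aware of earlier results on the minimax risk in \eqref{eq:model} for a given non-Gaussian law and an unstructured $\Sigma$ in the proportional regime.

The model $Y=AX$ with an arbitrary invertible $A$ is that of independent component analysis. Its efficiency theory in fixed dimension, in which the constant $1+F$ already appears, is classical \cite{Cardoso,ChenBickel}. In high dimension, Auddy and Yuan \cite{AY} found that the optimal sample size is linear in $M$, but quadratic for low-degree polynomial algorithms. Noise with an atom at zero is the setting of complete dictionary learning; see \cite{CG} for identifiability. There, exact recovery in polynomial time was proved with $O(M\log M)$ samples when at most $O(\sqrt M)$ entries per column are nonzero \cite{SWW,Adamczak}, and with a larger polynomial number of samples when a constant fraction is nonzero \cite{SQW}. Our linear program is a quantile version \cite{KB} of the programs in \cite{SWW,SQW}. The role of $p$ is analogous to that of the information dimension in compressed sensing with a known measurement matrix \cite{WV}. Rates for non-regular densities in fixed dimension are given in \cite{IH,Smith}.

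\subsection{Organization of the paper}

Section \ref{sec:prelim} defines the models and the risk. Section \ref{sec:main1} contains the threshold and the algorithm, and Section \ref{sec:main2} the results for noise with a density. Section \ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the model}

\begin{defn}[Noise]
The entries of the $M\times N$ matrix $X$ are independent copies of a random variable $\xi$ with mean $0$, variance $1$, and finite moments of all orders. Its law $\mu$ is known and does not depend on $N$. We write $p$ for the total mass of the atoms of $\mu$, and $p_s\ge p$ for the mass of the part of $\mu$ that is singular with respect to Lebesgue measure.
\end{defn}

Our $X$ is $\sqrt N$ times the noise matrix of \cite{JCL}. Fix a constant $K>1$.

\begin{defn}[Multiplicative model]\label{defn:mult}
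We observe $Y=AX$, where $A$ is symmetric and $K^{-1}I\preceq A\preceq I$. The covariance matrix is $\Sigma=A^2$.
\end{defn}

\begin{defn}[Independent component model]\label{defn:ic}
We observe $Y=AX$, where $A$ is any $M\times M$ matrix with singular values in $[K^{-1},1]$. The covariance matrix is $\Sigma=AA^T$.
\end{defn}

The columns of $X$ and $Y$ are denoted by $x_j$ and $y_j$. We set $\Theta=A^{-1}$ and denote its rows by $\theta_i$, so that
\[
\ip{\theta_i}{y_j}=X_{ij},\qquad \Sigma^{-1}=\sum_{i=1}^M\theta_i\theta_i^T.
\]
The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The space $\Sym$ of symmetric $M\times M$ matrices carries the Frobenius inner product, and $\sym B=(B+B^T)/2$. We always let $M/N\to d_0\in(0,\infty)$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ uniformly in $A$. All $o(\cdot)$ terms are uniform in $A$ as well.

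\subsection{Minimax risk}

In either model, the minimax risk is
\[
\caR_N=\inf_{\wh\Sigma}\,\sup_A\,\frac1M\,\E\|\wh\Sigma(Y)-\Sigma\|_F^2 .
\]
We write $\underline\caR(d_0)$ and $\overline\caR(d_0)$ for its lower and upper limits. The risk of $S$ is $d_0(M^{-1}\Tr\Sigma)^2+o(1)$, so its worst-case risk tends to $d_0$.

\subsection{Fisher information}

If $\mu$ has an absolutely continuous density $g$, we set $h=-g'/g$ and $F=\E h(\xi)^2$. Otherwise we set $F=\infty$. Equivalently \cite[Theorem 4.2]{Huber},
\begin{equation}\label{eq:Huber}
F=\sup\{(\E\phi'(\xi))^2:\ \phi\in C_c^\infty(\R),\ \E\phi(\xi)^2\le1\}.
\end{equation}
We have $F\ge1$, with equality only for Gaussian noise.

\section{Main Result I - Consistency and Exact Recovery}\label{sec:main1}

\subsection{Sharp threshold}

\begin{thm}\label{thm:threshold}
Let $d_*(q)=\min\{1,2q\}$ in the multiplicative model and $d_*(q)=q$ in the independent component model.
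\begin{itemize}
\item[(i)] If $d_0<d_*(p)$, there is an estimator with $\|\wh\Sigma-\Sigma\|=o(1)$ w.h.p. If $\mu$ has a nonzero atom, there is one with $\wh\Sigma=\Sigma$ w.h.p.
\item[(ii)] If $d_0>d_*(p_s)$, then $\underline\caR(d_0)>0$.
\end{itemize}
In particular, if $\mu$ has no singular continuous part, then $d_*(p)$ is the sharp threshold for consistent estimation, both in operator norm and in normalized Frobenius norm.
\end{thm}

The threshold does not depend on $K$, on the locations of the atoms, or on the shape of the continuous part. Below it, every eigenvalue of $\Sigma$ is estimated consistently, and so is the eigenvector of any eigenvalue that is separated from the others. There is thus no BBP transition for the best estimator, even for a spike on top of an unknown background covariance.

We outline the proof of (i). The main step, Proposition \ref{prop:rigid}, shows that the equations given by the atoms determine $\Theta$; if the only atom is $0$, they determine all but $o(M)$ of its rows up to scale. A resolvent argument first shows that the solution space has dimension $o(M^2)$. A small fraction of additional columns then forces most solutions to be, in suitable coordinates, sums of a diagonal matrix and a matrix of low rank. Such solutions are controlled by counting zero patterns. Since the positions of the atoms are unknown, we try all of them and test the resulting candidates on fresh columns.

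For (ii), we condition on the singular entries of $X$ and replace the law of the others by the Gaussian, at a cost $e^{O(M^2)}$. The posterior is then nearly flat in a number of directions of order $M^2$. An accuracy $\eps$ has probability at most $e^{O(M^2)}\eps^{cM^2}$, which absorbs the cost. Both parts are proved in Appendix \ref{app:threshold}.

\begin{rem}
The estimator in (i) uses exhaustive search and exact real arithmetic. The next result removes both at the price of a constant factor in the sample size.
\end{rem}

\subsection{Recovery by linear programming}

Let $\alpha$ be an atom of mass $\beta$. Put $\tau=\p(\xi<\alpha)+\beta/2$ and
\begin{equation}\label{eq:rho}
\rho(t)=(\tau-\tfrac12)t+\tfrac12|t|.
\end{equation}

\begin{algorithm}[h]
\caption{Recovery of $\Theta=\Sigma^{-1/2}$}\label{alg:LP}
\begin{algorithmic}
\STATE {\bfseries Input:} data $Y$, quantile level $\tau$
\STATE $S\gets YY^T/N$
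\FOR{$i=1,\dots,M$}
\STATE $(\wh\theta_i,\wh s_i)\gets$ a minimizer of $\sum_j\rho(\ip{\theta}{y_j}-s)$ over $(\theta,s)\in\R^M\times\R$, subject to $\ip{\theta}{S^{1/2}e_i}=1$
\STATE $\wt\theta_i\gets\wh\theta_i/\ip{\wh\theta_i}{S\wh\theta_i}^{1/2}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:LP}
There are constants $c,C>0$, depending only on $\E\xi^4$, with the following property. Let $\sigma\ge0$ and $\sqrt{d_0}+\sigma\le c\beta/K^2$. W.h.p., simultaneously for all $A$ in Definition \ref{defn:mult} and all matrices $E$ with $\|E\|\le\sigma\sqrt N$, Algorithm \ref{alg:LP} applied to $Y=A(X+E)$ satisfies
\[
\max_i\|\wt\theta_i-\theta_i\|\le CK(\sigma/\beta+N^{-1/3}).
\]
If $E=0$, then each $\wh\theta_i$ is a positive multiple of $\theta_i$. If in addition $\alpha\ne0$, then $\theta_i=\alpha\wh\theta_i/\wh s_i$ for every $i$.
\end{thm}

Thus $M$ linear programs recover $\Sigma$ exactly from $O(M)$ samples when $\alpha\neq0$. When $\alpha=0$ and $E=0$, the matrix $(\sum_i\wt\theta_i\wt\theta_i^T)^{-1}$ is consistent in operator norm. In general, let $\wt\Theta$ be the Frobenius projection of the matrix with rows $\wt\theta_i$ onto $\{B\in\Sym: I\preceq B\preceq KI\}$. Then
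\begin{equation}\label{eq:rows}
M^{-1}\|\wt\Theta^{-2}-\Sigma\|_F^2\le4\max_i\|\wt\theta_i-\theta_i\|^2 .
\end{equation}
For example, the simulations in \cite{JCL} use the sum of a Rademacher variable and a Gaussian variable. If the Gaussian part has a small variance $\sigma^2$, the loss is $O(\sigma^2)$ at a fixed small $d_0$, whereas the limiting loss of eigenvalue shrinkage does not depend on $\sigma$. Theorem \ref{thm:LP} is proved in Appendix \ref{app:LP}.

\section{Main Result II - Minimax Risk for Noise with a Density}\label{sec:main2}

In this section we consider the multiplicative model. If $\mu$ has a density, Theorem \ref{thm:threshold} shows that $\underline\caR(d_0)>0$ for every $d_0$. We determine how the risk vanishes as $d_0\to0$, the limit $N\to\infty$ being taken first.

\subsection{Regular densities}

\begin{thm}\label{thm:slope}
For every $\mu$, we have $\limsup_{d_0\to0}\overline\caR(d_0)/d_0\le2/(1+F)$. If $F<\infty$ and $\E[\xi^2h(\xi)^2]<\infty$, then
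\[
\lim_{d_0\to0}\frac{\underline\caR(d_0)}{d_0}=\lim_{d_0\to0}\frac{\overline\caR(d_0)}{d_0}=\frac{2}{1+F}.
\]
\end{thm}

The second part covers all densities considered in \cite{JCL}. For the bimodal density used there, $F\approx2.51$, and the minimax risk is about $57\%$ of that of $S$.

The upper bound is attained by a one-step estimator. We use a small fraction of the columns to whiten the rest, which makes the law of the noise visible again. If $z_j$ are the whitened columns, we estimate the off-diagonal part of their covariance by the average of $\frac{2}{1+F}\sym(h(z_j)z_j^T)$, with $h$ smoothed and applied entrywise. In contrast with transformed PCA, only one of the two factors is transformed.

\subsection{Densities with a hard edge}

Let $\ent$ denote differential entropy, and let $\zeta$ be a standard Gaussian variable independent of $\xi$.

\begin{thm}\label{thm:edge}
Suppose that $\xi\ge\alpha$ almost surely and that $\ent(\xi)$ is finite. Suppose also that, for some $a\in(0,2)$ and all small $\eps>0$,
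\[
\p(\xi\le\alpha+\eps)\ge c\,\eps^a,\qquad \ent(\xi+\eps\zeta)-\ent(\xi)\le C\eps^a .
\]
Then $c'd_0^{2/a}\le\underline\caR(d_0)\le\overline\caR(d_0)\le C'd_0^{2/a}$ for all small $d_0$, where $c',C'>0$ depend only on $\mu$ and $K$.
\end{thm}

The standardized uniform and exponential laws satisfy the assumptions with $a=1$, so their minimax risk is of order $d_0^2$. The upper bounds in both theorems are attained in polynomial time. The proofs are in Appendix \ref{app:density}.

\section{Conclusion and Future Works}\label{sec:conclusion}

The statistical limits of covariance estimation in the model $Y=\Sigma^{1/2}X$ depend strongly on the noise law, even when $\Sigma$ has no structure. The mass of the atoms decides whether consistency is possible. For a density, its regularity decides the size of the risk at small $d_0$.

Three questions remain open. First, when $\mu$ has a singular continuous part, Theorem \ref{thm:threshold} only places the threshold between $d_*(p)$ and $d_*(p_s)$. Second, Algorithm \ref{alg:LP} is not shown to reach the threshold, and we do not know whether any polynomial-time algorithm does. Third, we have not determined the exact risk for a smooth density at a fixed $d_0$.

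\appendix

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\subsection{Preliminaries}

In this appendix, constants may depend on $\mu$, $K$, and $d_0$. We use the following known facts.

\begin{itemize}
\item[(F1)] W.h.p.\ $\|X\|\le(1+\sqrt{d_0}+o(1))\sqrt N$ and, if $d_0<1$, the $M$ singular values of $X$ are at least $(1-\sqrt{d_0}-o(1))\sqrt N$ \cite{BY}. By a moment bound, also $\max_i|N^{-1}\sum_jX_{ij}^2-1|\le N^{-1/3}$ w.h.p.
\item[(F2)] Consider $m$ i.i.d.\ samples and a class of events of VC dimension $V$. With probability at least $1-e^{-2mu^2}$, all empirical frequencies are within $C\sqrt{V/m}+u$ of the probabilities, with $C$ universal (\cite[Section 8.3]{Ver} and the bounded differences inequality).
\item[(F3)] For symmetric $P,Q$, we have $\|f(P)-f(Q)\|_F\le\mathrm{Lip}(f)\|P-Q\|_F$, where the Lipschitz constant is taken on an interval containing both spectra. If $P\succeq0$ and $Q\succ0$, then $\|P^{1/2}-Q^{1/2}\|\le\|Q^{-1/2}\|\,\|P-Q\|$.
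\item[(F4)] Let $\beta_0<1$ be the largest mass of an atom. Then $k$ independent vectors with law $\mu^{\otimes m}$ are linearly independent modulo a given vector, except with probability $\beta_0^{m-k}/(1-\beta_0)$. This is Odlyzko's argument \cite{Odl}: a point of an $l$-dimensional subspace is determined by $l$ of its coordinates, so the subspace has probability at most $\beta_0^{m-l}$.
\item[(F5)] A list of $m$ quadratic polynomials in $k$ variables has at most $\binom{2m+k}{k}$ zero patterns \cite{RBG}. In particular, the $M\times N$ matrices of rank $o(M)$ have $e^{o(M^2)}$ different supports.
\end{itemize}

Let $\caA$ be a finite set of atoms with total mass $p_1>0$, and define
\[
L=\{\Delta\in\Sym:\ (\Delta Y)_{ij}=0\text{ whenever }X_{ij}\in\caA\}.
\]

\begin{prop}\label{prop:rigid}
Consider the multiplicative model with $p<1$ and $d_0<\min\{1,2p_1\}$. W.h.p.\ there is a set $R$ of $o(M)$ indices such that $\Delta e_i\in\R\theta_i$ for all $\Delta\in L$ and $i\notin R$. If $\caA\ne\{0\}$, then $L=\{0\}$ w.h.p.
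\end{prop}

We prove the proposition in the next two subsections.

\subsection{Dimension of the solution space}

\begin{lem}\label{lem:dim}
Under the assumptions of Proposition \ref{prop:rigid}, $\E\dim L=o(M^2)$.
\end{lem}

Steps 2 and 3 below combine symmetry, concentration, and a trace identity. They are modeled on the proof that symmetric codes achieve capacity on the erasure channel \cite{KKMPSU}.

\begin{proof}
For $u=(i,j)$, set $m_u=\mathbf 1\{X_{ij}\in\caA\}$ and $a_u=N^{-1/2}\sym(e_iy_j^T)$. Then $\ip{a_u}{\Delta}=N^{-1/2}(\Delta Y)_{ij}$ for $\Delta\in\Sym$, so $L$ is the kernel of the operator $H=\sum_um_u\,a_u\otimes a_u$ on $\Sym$. Define $\wt H$ with the same mask $(m_u)$, but with $Y$ replaced by an independent matrix of i.i.d.\ $\mathcal N(0,K^{-2})$ entries. Fix $t\in(0,1)$.

\emph{Step 1: comparison.} We claim that
\begin{equation}\label{eq:compare}
\E\log\det(H+t)\ge\E\log\det(\wt H+t)-CN\sqrt M/t .
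\end{equation}
Replace the columns one at a time. Let $y$ be the current column, $D$ the diagonal matrix of its mask, $H'$ the contribution of the other columns, and $G'=(H'+t)^{-1}$. The log-determinant equals
\[
\log\det(H'+t)+\log\det(I+D\,\Gamma(y)D),\qquad \Gamma(y)_{ik}=N^{-1}\ip{\sym(e_iy^T)}{G'\sym(e_ky^T)}.
\]
Here $\Gamma(y)_{ik}=N^{-1}y^TG^{ik}y$, where $G^{ik}_{ll'}=\ip{\sym(e_ie_l^T)}{G'\sym(e_ke_{l'}^T)}$. These matrices satisfy $\sum_{i,k}\|G^{ik}\|_F^2=\Tr (G')^2\le M^2/t^2$. Condition on $H'$. Since $\Var(y^TBy)\le C\|B\|_F^2$ for both laws of $y$,
\[
\E\|\Gamma(y)-\E\Gamma(y)\|_F^2\le C/t^2 .
\]
The function $P\mapsto\log\det(I+P)$ is $\sqrt M$-Lipschitz in Frobenius norm on positive semidefinite matrices. We may therefore replace $\Gamma(y)$ by $\E\Gamma(y)$ at a cost $C\sqrt M/t$, regardless of the dependence between $D$ and $y$. Now $\Gamma(y)$ is positive semidefinite and linear in $yy^T$, and $\Sigma\succeq K^{-2}I$. Hence $\E\Gamma(y)$ for the original column dominates that for the Gaussian column. The law of $D$ is the same in both cases, and \eqref{eq:compare} follows.

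\emph{Step 2: concentration.} In Steps 2 and 3, $Y$ denotes the Gaussian matrix. Let $G=(\wt H+t)^{-1}$, let $G^{(u)}$ be the same resolvent with $m_u$ set to $0$, and put $f_{uv}=\ip{a_u}{G^{(u)}a_v}$. We claim that $\Var f_{uu}\to0$.

The map $\mathsf A:\Delta\mapsto N^{-1/2}\Delta Y$ is linear in $Y$ and has norm at most $N^{-1/2}\|Y\|$. For a fixed mask, $f_{uv}$ is an entry of $\mathsf A(\mathsf A^*\mathsf D\mathsf A+t)^{-1}\mathsf A^*$, where $\mathsf D$ is a coordinate projection. Thus
\[
\|\nabla_Yf_{uv}\|_F\le C_tN^{-1/2}(1+N^{-1/2}\|Y\|)^3 .
\]
For standard Gaussian input, $\E|f-\E f|^8\le C\,\E\|\nabla f\|^8$ \cite{Pisier}. Consequently,
\begin{equation}\label{eq:L8}
\E_Y|f_{uv}-\E_Yf_{uv}|^8\le C_tN^{-4}.
\end{equation}
If $u$ and $v$ lie in different columns, changing the sign of one of these columns of $Y$ changes the sign of $f_{uv}$. The same holds for rows. Indeed, if $O$ is a diagonal sign matrix, then $Y\mapsto OY$ maps $a_{(i,j)}$ to $O_{ii}\,Oa_{(i,j)}O$, and conjugation by $O$ is an isometry of $\Sym$. Hence $\E_Yf_{uv}=0$ for $v\ne u$, and \eqref{eq:L8} gives $\E\max_{v\ne u}f_{uv}^8\to0$.

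By the Sherman--Morrison formula, switching $m_v$ from $0$ to $1$ changes $f_{uu}$ by at most $f_{uv}^2$, evaluated at $m_v=0$. The Efron--Stein inequality gives
\[
\E\Var(f_{uu}\mid Y)\le\E\sum_{v\ne u}f_{uv}^4\le\E\Big[\max_{v\ne u}f_{uv}^2\cdot t^{-2}N^{-2}\|Y\|^4\Big]\to0 .
\]
The mask and $Y$ are independent, so this bound and \eqref{eq:L8} prove the claim.

\emph{Step 3: trace identity.} By permutation invariance, $q=\E f_{uu}$ does not depend on $u$. Since $f_{uu}$ is independent of $m_u$,
\[
\frac{M(M+1)}2\ge\E\Tr\wt HG=\sum_u\E\frac{m_uf_{uu}}{1+f_{uu}}=p_1MN\Big(\frac q{1+q}+o(1)\Big).
\]
As $d_0<2p_1$, it follows that $q\le C+o(1)$, with $C$ independent of $t$. As $d_0<1$, (F1) gives $\sum_ua_u\otimes a_u=\mathsf A^*\mathsf A\succeq c$ w.h.p. Using $\ip{a_u}{Ga_u}\le f_{uu}$ on this event and $\Tr G\le M^2/t$ off it, we get $\E\Tr G\le(C+o(1))M^2$.

We have $\log\det(\wt H+t)\ge-\Tr G$. On the other hand,
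\[
\log\det(H+t)\le(\dim L)\log t+\Tr(H+t),\qquad \E\Tr H\le M^2 .
\]
By \eqref{eq:compare}, $\limsup M^{-2}\E\dim L\le C/\log(1/t)$. Now let $t\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rigid}}

We change variables to $W=\Delta A$, so that the constraints read $(Wx_j)_i=0$ whenever $X_{ij}\in\caA$. For a linear space $\caW$ of $M\times M$ matrices and disjoint sets $I,J\subset\{1,\dots,M\}$, define
\[
r(I,J)=\max_{x\in\R^J}\dim\{(Wx)_I:W\in\caW\},\qquad r(\caW)=\max_{I\cap J=\emptyset}r(I,J),
\]
where $\R^J$ is the set of vectors supported in $J$.

\begin{lem}\label{lem:drop}
If $p<1$, the constraints from one independent column reduce $\dim\caW$ by at least $c\,r(\caW)$ in expectation.
\end{lem}

\begin{proof}
Let $I,J$ attain $r(\caW)$, and let $x$ be the new column. Let $I_1$ be the set of indices in $I$ at which $x$ takes a value in $\caA$. Let $J_1$ be the set of indices in $J$ at which the value of $x$ is not an atom. These two random sets are independent.

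The map $W\mapsto(Wx)_{I_1}$ has a minor of order $r(I_1,J_1)$ that is a homogeneous polynomial in $x$ and does not vanish identically on $\R^{J_1}$. For any fixed values of the coordinates outside $J_1$, it is a nonzero polynomial in the coordinates in $J_1$, because its part of top degree is unchanged. These coordinates are conditionally independent and atomless. Hence the dimension drops by at least $r(I_1,J_1)$ almost surely.

Each member of a set of $r(I,J_1)$ independent rows belongs to $I_1$ with probability $p_1$, so $\E r(I_1,J_1)\ge p_1\E r(I,J_1)$. The function $r(I,\cdot)$ is increasing and subadditive. Assigning each element of $J$ at random to one of $k=\lceil1/(1-p)\rceil$ parts gives $r(I,J)\le k\,\E r(I,J_1)$.
\end{proof}

The next lemma uses the classical device of perturbing a point of maximal rank \cite{Flanders,MS}.

\begin{lem}\label{lem:structure}
Let $r=r(\caW)$. There is a subspace $\caW'\subset\caW$ of codimension $r$ in which every element is the sum of a diagonal matrix and a matrix of rank at most $4r$.
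\end{lem}

\begin{proof}
Choose $I$, $J$, and $x\in\R^J$ attaining $r$. We may assume that $|I|=r$ and $|J|\le r$: keep the rows of a nonzero minor of order $r$, keep only the variables of one of its monomials, and choose $x$ again. The functionals $W\mapsto(Wx)_l$, $l\in I$, are linearly independent on $\caW$. Let $\caW'$ be their common kernel.

Let $i\notin I\cup J$, $k\notin I\cup\{i\}$, and $x(s)=x+se_k$. The sets $I\cup\{i\}$ and $J\cup\{k\}$ are disjoint. By maximality, for small $s$ there are unique coefficients $c_{il}(s)$ such that
\[
(Wx(s))_i=\sum_{l\in I}c_{il}(s)\,(Wx(s))_l\qquad\text{for all }W\in\caW .
\]
They are continuous in $s$, and $c_{il}(0)$ does not depend on $k$. Let $W\in\caW'$. The case $s=0$ gives $(Wx)_i=0$. Dividing by $s$ and letting $s\to0$ then gives $W_{ik}=\sum_{l\in I}c_{il}(0)W_{lk}$. So $W$ agrees with a matrix of rank at most $r$, except on the diagonal, in the rows $I\cup J$, and in the columns $I$.
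\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
Fix $\alpha\in\caA$, nonzero if possible. Let $T_i=\{0\}$ if $\alpha\ne0$ and $T_i=\R e_i$ if $\alpha=0$. We call the $i$-th row of $W$ \emph{trivial} if it lies in $T_i$. Split the columns into four batches, each of size at least $cN$, such that the first batch alone satisfies the assumptions of Lemma \ref{lem:dim}.

Impose the constraints of the first batch, and then those of the second batch one column at a time. By Lemmas \ref{lem:dim} and \ref{lem:drop}, the expected number of steps at which $r(\cdot)>\eta M$ is $o(M)/\eta$. Let $\eta\to0$ slowly. W.h.p.\ the solution space $\caW$ of the first two batches has $r(\caW)=o(M)$. Let $\caW'$ be given by Lemma \ref{lem:structure}.

Let $X'$ be the first batch of columns of $X$, and let $\mathbf 1$ denote a vector of ones. The following two events hold w.h.p.
\begin{itemize}
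\item[(a)] Every nontrivial linear combination of $\mathbf 1^T$ and the rows of $X'$ has at least $cN$ nonzero entries. This follows from (F4) and a union bound over the omitted $cN$ columns, for small $c$.
\item[(b)] Every matrix of rank at most $4\eta M+1$ that vanishes wherever $X'_{ij}=\alpha$ has $o(M^2)$ nonzero entries. This follows from (F5), since a given support of size $s$ avoids these positions with probability $(1-\mu\{\alpha\})^s$.
\end{itemize}
Write $W\in\caW'$ as $D+B$, with $D$ diagonal and $B$ of rank at most $4\eta M$. Consider
\[
Z=BX'+\alpha D\mathbf 1\mathbf 1^T .
\]
If $X'_{ij}=\alpha$, then $Z_{ij}=(WX')_{ij}=0$. By (b) and (a), for all but $o(M)$ indices $i$, the $i$-th row of $B$ vanishes and $\alpha D_{ii}=0$. Thus each $W\in\caW'$ has $o(M)$ nontrivial rows. A real vector space is not a finite union of proper subspaces, so one set $R$ of size $o(M)$ contains the nontrivial rows of all $W\in\caW'$.

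For $i\notin R$, the $i$-th rows of the elements of $\caW$ now form a space $V_i$ of dimension at most $r(\caW)+1=o(M)$. For any $w\notin T_i$ and a new column $x_j$,
\[
\p\big(X_{ij}=\alpha,\ \ip{w}{x_j}\ne0\big)\ge\mu\{\alpha\}(1-\beta_0).
\]
Hence, as long as $V_i\not\subset T_i$, each new column reduces $\dim V_i$ with probability bounded below. After the third batch, $V_i\subset T_i$ for all $i\notin R$, except with probability $Me^{-cN}$. Since $\Delta=W\Theta$, this proves the first assertion.

If $\alpha\ne0$, the rows of $\Delta$ outside $R$ vanish, and by symmetry $\Delta$ is supported in $R\times R$. Then $\dim V_i\le|R|$ for every $i$, and the same argument with the fourth batch gives $L=\{0\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}(i)}

Choose a finite set $\caA$ of atoms with $d_0<d_*(p_1)$, containing a nonzero atom if there is one. Reserve $2N'$ columns for validation, where $N'=\lfloor cN\rfloor$ and $c$ is so small that the strict inequality persists for the remaining columns. We call $\R\theta_1,\dots,\R\theta_M$ the \emph{true lines}.

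\emph{Step 1: a finite list of lines.} This step uses only the unreserved columns.

Suppose first that $d_0<p$, in either model. We may then assume that the aspect ratio of these columns is less than $p_1$. For each set $J$ of columns and each $b\in\caA^J$, solve $\ip{\theta}{y_j}=b_j$ for $j\in J$. If the solutions span a line, put it in the list. The list has at most $(|\caA|+1)^N$ elements. Take $J=\{j:X_{ij}\in\caA\}$ and $b_j=X_{ij}$. W.h.p., for all $i$, we have $|J|\ge(1+c)M$, and by (F4) the other rows of $X$, restricted to $J$, are linearly independent modulo $b$. Then every solution has $A^T\theta\in\R e_i$. So the list contains all true lines.

It remains to consider the multiplicative model with $p\le d_0<\min\{1,2p\}$, in which case $p<1$. For each set $\Omega$ of positions and each $b\in\caA^\Omega$, solve $(\Theta'Y)_\Omega=b$ for $\Theta'\in\Sym$. For each $i$ such that the vectors $\Theta'e_i$ span a line, put this line in the list. For the correct $(\Omega,b)$, the solution set is $\Theta+L$. By Proposition \ref{prop:rigid}, w.h.p.\ the list contains all but $o(M)$ true lines, and all of them if $\caA\ne\{0\}$.

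\emph{Step 2: validation.} Pair the reserved columns and take the difference within each pair. For $w=A^T\theta$, let $Q(w)=\p(\ip{w}{x_1-x_2}=0)$, which is the probability that $\theta$ is orthogonal to such a difference. Let $\xi'$ be an independent copy of $\xi$. If $w$ has exactly one nonzero entry, then $Q(w)=Q_1:=\p(\xi=\xi')\in(0,1)$.

For $s\ne0$, we have $\p(\xi-\xi'=s)=\sum_x\mu\{x\}\mu\{x+s\}<Q_1$ by the Cauchy--Schwarz inequality. These masses are summable in $s$, so their maximum $Q'$ is less than $Q_1$. Suppose that $w$ has at least two nonzero entries, and single out one of them. The sum of the other terms in $\ip{w}{x_1-x_2}$ vanishes with probability at most $Q_1$. Hence
\[
Q(w)\le Q_2:=Q_1^2+(1-Q_1)Q'<Q_1 .
\]
Accept a listed line if it is orthogonal to more than a fraction $(Q_1+Q_2)/2$ of the differences. We show that w.h.p.\ exactly the true lines in the list are accepted. Fix a large integer $k$. For all $w$ with at most $k$ nonzero entries, the claim follows from (F2) and a union bound over supports. For the other lines, condition on the list and distinguish two cases.
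\begin{itemize}
\item Let $p<1$. Almost surely, for each of the finitely many listed $w$, orthogonality to a difference forces both columns of $X$ to consist of atoms on the support of $w$. W.h.p., for every set of $k$ coordinates, this happens with frequency at most $p^k+o(1)<Q_1/2$.
\item Let $p=1$. The Kolmogorov--Rogozin inequality \cite{Rogozin} bounds each atom of a sum of $k$ independent variables, whose atoms have mass at most $Q_1$, by $C(k(1-Q_1))^{-1/2}$. A given line is therefore accepted with probability at most $2^{N'}(Ck^{-1/2})^{Q_1N'/2}$. For large $k$, this is $o((|\caA|+1)^{-N})$.
\end{itemize}

\emph{Step 3: scaling.} Suppose that all true lines have been found. On each of them choose $\wh\theta$ with $\ip{\wh\theta}{S\wh\theta}=1$. By (F1), these vectors are $\pm(1+O(N^{-1/3}))\theta_i$, so $(\sum\wh\theta\wh\theta^T)^{-1}$ is consistent in operator norm.

If $\alpha\ne0$ is an atom, choose $\ell_0\in(0,\mu\{\alpha\})$ different from the mass of every atom. By (F2), w.h.p., in every row of $X$ the values of frequency above $\ell_0$ are exactly the atoms of mass above $\ell_0$. Their largest modulus is a known positive number. For $\theta=\lambda\theta_i$, the same statistic of $(\ip{\theta}{y_j})_j$ is $|\lambda|$ times this number. This determines each $\pm\theta_i$, and hence $\Sigma$, exactly.

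\emph{Step 4: the missing lines.} The only remaining case is the multiplicative model with a single atom at $0$, where $o(M)$ true lines may be missing. Let $\delta\to0$ and $\delta'\to0$ slowly enough. Choose any symmetric $\wh\Theta$ with $I\preceq\wh\Theta\preceq KI$ that satisfies the following conditions.
\begin{itemize}
\item[(1)] At least $(1-\delta)M$ of its rows lie on distinct accepted lines, and $|(\wh\Theta S\wh\Theta)_{ii}-1|\le\delta$ for all $i$.
\item[(2)] For all unit vectors $v$ with at most $\sqrt\delta M$ nonzero entries, $|v^T\wh\Theta S\wh\Theta v-1|\le\delta'$ and $v^TS\wh\Theta v\ge1/(2K)$.
\end{itemize}
W.h.p.\ $\Theta$ itself satisfies both. For (2), it suffices that the compression of $XX^T/N-I$ to each subspace $\R^T+A\R^T$ with $|T|\le\sqrt\delta M$ has norm $o(1)$. These are $e^{o(M)}$ subspaces of dimension $o(M)$, so for bounded entries the claim follows from Bernstein's inequality and a net argument. In general, we truncate $\xi$ and apply (F1) to the centered remainder, whose variance is arbitrarily small.

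Let $W=\wh\Theta A$. By (1), at least $(1-\delta)M$ rows of $W$ have the form $\pm(1+O(\delta))e_k$, with distinct $k$. As $\|W\|\le K$, we get $\|W^TW-I\|_F^2\le C\delta M$. Since $\wh\Theta^2=\Theta W^TW\Theta$, (F3) gives $\|\wh\Theta-\Theta\|_F^2\le C\delta M$, and so $\|W-I\|_F^2\le C\delta M$. Hence the $i$-th row of $W$ is $(1+O(\delta))e_i$ for all $i$ outside a set $R'$ of size at most $C\delta M$. The rows of $\Delta=\wh\Theta-\Theta=(W-I)\Theta$ outside $R'$ thus form a matrix of norm $O(\delta)$.

Let $\Delta v=\lambda v$ with $\|v\|=1$ and $|\lambda|=\|\Delta\|$. If $|\lambda|\ge\sqrt\delta$, then $v$ is within $O(\sqrt\delta)$ of a unit vector supported in $R'$. Applying (2) to $\wh\Theta$ and to $\Theta$, we obtain
\[
o(1)=v^T\wh\Theta S\wh\Theta v-v^T\Theta S\Theta v=\lambda\,v^TS(\wh\Theta+\Theta)v,\qquad v^TS(\wh\Theta+\Theta)v\ge K^{-1}-o(1).
\]
Therefore $\|\Delta\|=o(1)$, and $\wh\Theta^{-2}$ is consistent in operator norm. \qed

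\subsection{Proof of Theorem \ref{thm:threshold}(ii)}

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\varphi=\varphi_1$. If $d_0>1$, put $p'=1$. Otherwise choose $p'\in(p_s,1)$ with $d_*(p')<d_0$. By truncating the absolutely continuous part of $\mu$ at a large multiple of $\varphi$, we can write
\[
\mu=p'\nu+(1-p')f(x)\,\dd x,\qquad f\le C\varphi,
\]
where $\nu$ is a probability measure and $f$ is a probability density. Let $\Omega$ be the set of positions at which $X_{ij}$ is drawn from $\nu$, and let $b_{ij}$ be the values there. For the moment, we add independent $\mathcal N(0,\sigma^2)$ noise to these entries, where $0<\sigma\le1$. No constant below depends on $\sigma$.

Let $G$ be a standard Gaussian element of $\Sym$ in the multiplicative model, and of $\R^{M\times M}$ in the independent component model. Take the prior $\Theta=\frac{1+K}2I+c_0M^{-1/2}G$, with density $\gamma$. Let $\caP$ be the set of $\Theta$ whose inverse belongs to the model. For small $c_0$, we have $\Theta\in\caP$ w.h.p. Fix an estimator $\wh\Sigma$ and $\eps\in(0,1)$, and let
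\[
\caT(Y)=\{\Theta\in\caP:\ \|(\Theta^T\Theta)^{-1}-\wh\Sigma(Y)\|_F\le\eps\sqrt M\}.
\]

\emph{Step 1: free directions.} We claim that w.h.p.\ $\Omega$ has the following property. For every $Y$ there is a subspace $V$ of the parameter space, of dimension $\ell\ge cM^2$, such that $(\Delta Y)_\Omega=0$ for all $\Delta\in V$. Moreover, the intersection of $\caT(Y)$ with any coset of $V$ is covered by $(C/\eps)^{\ell/2}$ Frobenius balls of radius $C\eps\sqrt M$.

In the multiplicative model, take all symmetric $\Delta$ with $(\Delta Y)_\Omega=0$. Then
\[
\ell\ge\max\{M^2/2-|\Omega|,\ (M-N)_+^2/2\}\ge cM^2,
\]
and by (F3) one ball suffices.

In the independent component model, w.h.p.\ each row of $\Omega$ has at most $M-2k$ elements, where $k=\lfloor cM\rfloor$. Take all $\Delta$ with $(\Delta Y)_\Omega=0$ that are supported in the first $k$ rows, so that $\ell\ge2k^2$. Let $\Theta,\Theta'\in\caT(Y)$ lie in the same coset. Let $\Theta_1,\Theta_1'$ be their first $k$ rows, and let $P$ be the projection onto $\ker\Theta_1$. The singular values of $\Theta_1'$ are at least $1$, so
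\[
\|\Theta_1'P\|_F\le\|\Theta_1'^T\Theta_1'P\|_F=\|(\Theta'^T\Theta'-\Theta^T\Theta)P\|_F\le C\eps\sqrt M .
\]
For fixed $\Theta$, the remaining part $\Theta_1'(I-P)$ lies in a ball of radius $K\sqrt M$ in a space of dimension $k^2\le\ell/2$. This proves the claim.

Let $G_V$ be the projection of $G$ onto $V$. By Jensen's inequality, $\E\|G_V\|\le\E\|G\|\le C\sqrt M$, while $\E\|G_V\|_F\ge cM$. The direction of $G_V$ is independent of its length, so a uniform point on the unit sphere of $V$ has expected operator norm at most $CM^{-1/2}$. Hence the set
\[
\mathcal B=\{\Delta\in V:\|\Delta\|\le1/2\}
\]
contains at least half of the volume of the Frobenius ball of radius $c\sqrt M$ in $V$.

\emph{Step 2: change of measure.} Given $(\Omega,b)$, the joint density of $(\Theta,Y)$ is at most $C^{MN}\varpi$, where
\[
\varpi(\Theta,Y)=\gamma(\Theta)\,|\det\Theta|^N\prod_{(i,j)\in\Omega}\varphi_\sigma\big((\Theta Y)_{ij}-b_{ij}\big)\prod_{(i,j)\notin\Omega}\varphi\big((\Theta Y)_{ij}\big)
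\]
is also a probability density. Suppose that $\|Y\|_F^2\le3MN$, $\Theta\in\caP$, and $\Delta\in\mathcal B$. Replacing $\Theta$ by $\Theta+\Delta$ leaves the product over $\Omega$ unchanged and changes each of the other three factors by $e^{O(M^2)}$. Therefore, on each coset of $V$, the integral of $\varpi(\cdot,Y)$ is at least $C^{-M^2}\mathrm{vol}(\mathcal B)$ times its supremum over the part of the coset in $\caP$. By Step 1, the part of the coset in $\caT(Y)$ has volume at most $C^{M^2}\eps^{\ell/2}\mathrm{vol}(\mathcal B)$. Integrating over the cosets gives
\[
\int_{\caT(Y)}\varpi(\Theta,Y)\,\dd\Theta\le C^{M^2}\eps^{cM^2}\int\varpi(\Theta,Y)\,\dd\Theta .
\]
W.h.p., uniformly in $\sigma$, we have $\Theta\in\caP$ and $\|Y\|_F^2\le3MN$. Integrating over $Y$, we conclude that
\[
\p(\Theta\in\caT(Y))\le C^{M^2}\eps^{cM^2}+o(1),
\]
which tends to $0$ for a small fixed $\eps$. So, for large $N$, every estimator and every $\sigma\in(0,1]$ satisfy
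\begin{equation}\label{eq:lower}
\E\big[\mathbf 1_{\caP}(\Theta)\,\|\wh\Sigma-\Sigma\|_F^2\big]\ge\eps^2M/2 .
\end{equation}

\emph{Step 3: removing the smoothing.} Fix $N$. For bounded continuous $\wh\Sigma$, dominated convergence extends \eqref{eq:lower} to $\sigma=0$. Such estimators are dense in $L^2$ of the law of $Y$ given $\caP$. So \eqref{eq:lower} holds at $\sigma=0$ for all estimators, and $\caR_N\ge\eps^2/2$. \qed

\section{Proof of Theorem \ref{thm:LP}}\label{app:LP}

Here constants depend only on $\E\xi^4$. By (F1), $\|\Theta S\Theta-I\|\le C(\sqrt{d_0}+\sigma)$. By (F3), the vector $v=\Theta S^{1/2}e_i$ satisfies
\[
\|v-e_i\|\le\delta:=CK^2(\sqrt{d_0}+\sigma).
\]
In the variable $w=A\theta$, the constraint of the $i$-th program is $\ip wv=1$. Write
\begin{equation}\label{eq:decomp}
(w,s)=\lambda(e_i,\alpha)+(w',s'),\qquad w_i'=0,\qquad r=\|(w',s')\|,\qquad t_j=\ip{w'}{x_j}-s' .
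\end{equation}
The point $(w_*,s_*)=(e_i,\alpha)/v_i$ is feasible, and every feasible point satisfies
\begin{equation}\label{eq:lambda}
|\lambda-1/v_i|\le2\delta\|w'\| .
\end{equation}

Let $\chi(x)$ equal $\tau$, $\tau-\frac12$, or $\tau-1$ according as $x>\alpha$, $x=\alpha$, or $x<\alpha$. The choice of $\tau$ gives $\E\chi(\xi)=0$. From \eqref{eq:rho}, for all real $\lambda$, $x$, and $t$,
\begin{equation}\label{eq:subgrad}
\rho(\lambda(x-\alpha)+t)\ge\lambda\rho(x-\alpha)+\chi(x)t+\tfrac12|t|\,\mathbf 1\{x=\alpha\}.
\end{equation}
The following three bounds concern only $X$. They hold w.h.p.\ for all $i$ and all $(w',s')$.
\begin{itemize}
\item We have $\bar\rho:=N^{-1}\sum_j\rho(X_{ij}-\alpha)\le2$, because $\E\rho(\xi-\alpha)=\E[\chi(\xi)\xi]\le1$.
\item We have $|N^{-1}\sum_j\chi(X_{ij})t_j|\le2\sqrt{d_0}\,r$. Indeed, given the $i$-th row, the variables $N^{-1/2}\sum_j\chi(X_{ij})X_{kj}$, $k\ne i$, are independent, with variance at most $1$ and bounded moments. The variable $N^{-1/2}\sum_j\chi(X_{ij})$ also has bounded moments. So the sum of the squares of these $M$ variables is at most $2M$ with probability $1-O(M^{-2})$.
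\item We have $N^{-1}\sum_j|t_j|\mathbf 1\{X_{ij}=\alpha\}\ge(c\beta-C\sqrt{d_0})r$. This is the small-ball method \cite{KM}. The variable $t_j$ is independent of $X_{ij}$, with $\E t_j^2=r^2$ and $\E t_j^4\le Cr^4$. By the Paley--Zygmund inequality, $\p(X_{ij}=\alpha,\ |t_j|\ge r/2)\ge c\beta$. These events form a class of VC dimension $O(M)$, so (F2) applies.
\end{itemize}
Let $\Phi(w,s)=N^{-1}\sum_j\rho(\ip{w}{x_j}-s)$, so that $\Phi(w_*,s_*)=\bar\rho/v_i$. By \eqref{eq:lambda}, \eqref{eq:subgrad}, and the assumption on $d_0$ and $\sigma$, every feasible point satisfies
\[
\Phi(w,s)\ge\Phi(w_*,s_*)+(c\beta-C\sqrt{d_0}-4\delta)r\ge\Phi(w_*,s_*)+c'\beta r .
\]
The actual objective, divided by $N$, differs from $\Phi$ by at most $N^{-1}\|E^Tw\|_1\le\sigma\|w\|\le C\sigma(1+r)$. Thus any minimizer has $c'\beta r\le C\sigma(1+r)$, which gives $r\le C\sigma/\beta$.

If $E=0$, then $r=0$ and $(\wh\theta_i,\wh s_i)=(\theta_i,\alpha)/v_i$. In general, $\lambda\in[1/4,3]$ and
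\[
\ip{\wh\theta_i}{S\wh\theta_i}=\lambda^2+O(r+\sigma+N^{-1/3}).
\]
Hence $\|A\wt\theta_i-e_i\|\le C(\sigma/\beta+N^{-1/3})$, and the theorem follows from $\|\Theta\|\le K$. \qed

\section{Proofs of Theorems \ref{thm:slope} and \ref{thm:edge}}\label{app:density}

In this appendix, constants do not depend on $d_0$ or $\eps$.

\subsection{Upper bound in Theorem \ref{thm:slope}}

Let $\psi$ be a smooth function with bounded first and second derivatives, such that $\E[\xi\psi(\xi)]=1$ and $m_\psi:=\E\psi'(\xi)>0$. Put $v_\psi=\E\psi(\xi)^2$. We first note that
\begin{equation}\label{eq:psi}
\inf_\psi\frac{2(1+v_\psi)}{(1+m_\psi)^2}\le\frac2{1+F}.
\end{equation}
To see this, take $\psi(x)=\phi(x)+(1-\E[\xi\phi(\xi)])x$ with $\phi\in C_c^\infty$. If $F<\infty$, let $\phi\to h$ in $L^2(\mu)$. Since $\E[\xi h(\xi)]=1$, both $m_\psi$ and $v_\psi$ tend to $F$. If $F=\infty$, then \eqref{eq:Huber} allows $m_\psi\to\infty$ with $v_\psi$ bounded.

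Fix $\psi$ and $\eps\in(0,1)$, and let $d_0/\eps$ be small. Let $A_0$ be the square root of the sample covariance matrix of the first $\lfloor\eps N\rfloor$ columns. By (F1) and (F3), w.h.p.
\[
A_0^{-1}A=I+W,\qquad \|W\|\le\delta:=C\sqrt{d_0/\eps},\qquad \|A_0\|\le1+\delta .
\]
Condition on such an $A_0$. For the remaining columns, set $z_j=A_0^{-1}y_j=(I+W)x_j$. Their covariance is $\Lambda=(I+W)(I+W)^T$, and $\Sigma=A_0\Lambda A_0$. Let $\wh\Lambda$ agree with the average of $\frac2{1+m_\psi}\sym(\psi(z_j)z_j^T)$ off the diagonal, and with the average of $z_jz_j^T$ on the diagonal. Let $\wh\Sigma$ be the Frobenius projection of $A_0\wh\Lambda A_0$ onto $\{K^{-2}I\preceq B\preceq I\}$. The loss is then bounded, so the exceptional event contributes $o(1)$.

For the bias, let $z=(I+W)x$ be one column and $J=\E[\psi(z)x^T]$. For $k\ne i$, a Taylor expansion in the $k$-th coordinate of $x$ gives $J_{ik}=m_\psi W_{ik}+O(\delta|W_{ik}|)$. Also $J_{ii}=1+O(\delta)$. Hence $J=I+D+m_\psi W+\mathcal E$, where $D$ is diagonal, $\|D\|\le C\delta$, and $\|\mathcal E\|_F\le C\delta^2\sqrt M$. Up to errors of Frobenius norm $C\delta^2\sqrt M$, we thus have
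\[
\E[\psi(z)z^T]=J(I+W^T)=I+D+m_\psi W+W^T,\qquad \Lambda=I+W+W^T .
\]
The diagonal of $\wh\Lambda$ is unbiased, so $M^{-1}\|\E\wh\Lambda-\Lambda\|_F^2\le C\delta^4$.

For the variance, we use $\|z-x\|+\|\psi(z)-\psi(x)\|\le C\delta\|x\|$ to get
\[
\E\|\sym(\psi(z)z^T)\|_F^2=\tfrac12\,\E\big[\|\psi(z)\|^2\|z\|^2+\ip{\psi(z)}{z}^2\big]\le\tfrac12M^2\big(v_\psi+1+C\delta+o(1)\big).
\]
The diagonal of $\wh\Lambda$ contributes $O(1/N)$ to the risk. Altogether,
\[
\overline\caR(d_0)\le(1+\delta)^4\left(\frac{2(1+v_\psi)+C\delta}{(1+m_\psi)^2}\cdot\frac{d_0}{1-\eps}+C\delta^4\right).
\]
Divide by $d_0$, let $d_0\to0$ and then $\eps\to0$, and use \eqref{eq:psi}. \qed

\subsection{Lower bound in Theorem \ref{thm:slope}}

We use the van Trees inequality \cite{GL,GS}. Consider a model with parameter $\vartheta\in\R^m$ that is continuously differentiable in quadratic mean, with Fisher information matrix $\mathcal I(\vartheta)$. If the prior density $\pi$ has a Lipschitz and compactly supported square root, then
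\[
\E\|\wh\vartheta-\vartheta\|^2\ge\frac{m^2}{\E\Tr\mathcal I(\vartheta)+4\int\|\nabla\sqrt\pi\|^2}.
\]

For small $\eps>0$, let $\Theta=(1+4\eps)I+\Delta$, where $\Delta$ is symmetric with zero diagonal. Its $m=M(M-1)/2$ entries above the diagonal are the parameters. Let $\kappa$ be a Lipschitz cutoff that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$, and take
\[
\pi(\Delta)\propto\kappa(\|\Delta\|/\eps)^2\prod_{k<l}\exp\big(-M\Delta_{kl}^2/(2\eps^2)\big).
\]
Under the Gaussian factor alone, $\|\Delta\|\le3\eps$ w.h.p. Hence $4\int\|\nabla\sqrt\pi\|^2\le CmM/\eps^2$.

The square root of the density of one column is $(\det\Theta)^{1/2}\prod_i\sqrt{g((\Theta y)_i)}$. It is continuously differentiable in $L^2$ because $\E[(1+\xi^2)h(\xi)^2]<\infty$. The score in a direction $B$ is $\Tr W-h(x)^TWx$, where $W=BA$. This expression is linear in $W$ and has second moment at most $C\|W\|_F^2$. For $W=e_ke_l^T+e_le_k^T$ with $k\ne l$, its second moment is exactly $2F+2$. Since $\|A-I\|\le C\eps$, we get $\Tr\mathcal I\le Nm(2F+2+C\eps)$. Therefore
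\[
\frac1M\,\E\|\wh\Theta-\Theta\|_F^2\ge\frac{d_0-o(1)}{2F+2+C\eps+Cd_0/\eps^2}
\]
for every symmetric estimator $\wh\Theta$.

Given $\wh\Sigma$, project it onto $\{(1+8\eps)^{-2}I\preceq B\preceq I\}$, which does not increase the loss, and let $\wh\Theta=\wh\Sigma^{-1/2}$. By (F3), $\|\wh\Sigma-\Sigma\|_F\ge(2-C\eps)\|\wh\Theta-\Theta\|_F$. Letting $d_0\to0$ and then $\eps\to0$ gives $\liminf\underline\caR(d_0)/d_0\ge2/(1+F)$. \qed

\subsection{Proof of Theorem \ref{thm:edge}}

\emph{Upper bound.} In Algorithm \ref{alg:LP}, replace the objective by $\sum_j(\ip{\theta}{y_j}-s)$ and add the constraints $\ip{\theta}{y_j}\ge s$ for all $j$, as in \cite{Smith}. We use the notation \eqref{eq:decomp}. The point $(w_*,s_*)$ is feasible. With $\bar x=N^{-1}\sum_jx_j$, the objective divided by $N$ is
\[
\lambda(\ip{e_i}{\bar x}-\alpha)+\ip{w'}{\bar x}-s' .
\]
W.h.p.\ $\|\bar x\|\le2\sqrt{d_0}$. By \eqref{eq:lambda}, a minimizer therefore satisfies $s'\ge-C\sqrt{d_0}\|w'\|$.

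A centered variable with variance $1$ and bounded fourth moment is below $-c$ with probability at least $c$. Hence, for small $d_0$ and any fixed $(w',s')$ satisfying the last inequality, $\p(t_j\le-cr)\ge c$.

Let $\eps=(C_1d_0)^{1/a}$ and $J=\{j:X_{ij}\le\alpha+\eps\}$. W.h.p.\ $|J|\ge cC_1M$, and $J$ is independent of the other rows of $X$. If $C_1$ is large, (F2) shows that w.h.p., for all $i$ and all such $(w',s')$, some $j\in J$ has $t_j\le-cr$. Feasibility requires $\lambda(X_{ij}-\alpha)+t_j\ge0$. So $cr\le|\lambda|\eps\le(2+r)\eps$, and $r\le C\eps$. As in Appendix \ref{app:LP}, it follows that $\max_i\|\wt\theta_i-\theta_i\|\le C\eps+o(1)$. We conclude by \eqref{eq:rows}.

\emph{Lower bound.} Let $\eps=d_0^{1/a}$ and $A=b(I+\eps W)$, where $b=(1+K^{-1})/2$. Here $W$ is symmetric, with zero diagonal and independent $\mathcal N(0,1/M)$ entries above it, conditioned on $\|W\|\le3$. Let $y=(I+\eps W)x$ be one column of $Y/b$. The mutual information satisfies
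\[
\mathrm I(W;Y)\le N\,\mathrm I(W;y)\le N\Big(\sum_i\ent(\ip{e_i}{y})-M\ent(\xi)-\E\log\det(I+\eps W)\Big).
\]
Since $\Tr W=0$, we have $\log\det(I+\eps W)\ge-C\eps^2M$. The coordinates of $y$ are identically distributed. They converge in law to $\xi+\eps\zeta$, and their second moments converge as well. Entropy is upper semicontinuous under such convergence. Thus $\mathrm I(W;Y)\le CMN\eps^a\le CM^2$ for large $N$.

The prior probability that $W$ lies in a given Frobenius ball of radius $\eta\sqrt M$ is at most $(C\eta)^{M(M-1)/2}$. By Fano's inequality, if $\eta$ is a small constant, every estimator of $A$ has Frobenius error at least $b\eta\eps\sqrt M$ with probability at least $1/2$. Projecting $\wh\Sigma$ onto $\{K^{-2}I\preceq B\preceq I\}$ and applying (F3) to the square root gives $\underline\caR(d_0)\ge c\eps^2$. \qed

\begin{thebibliography}{99}\small

\bibitem{Adamczak} R. Adamczak. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. arXiv:1601.02049, 2016.
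\bibitem{AY} A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
\bibitem{BY} Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21, 1993.
\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem{CZZ} T. T. Cai, C.-H. Zhang, and H. H. Zhou. Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38, 2010.
\bibitem{Cardoso} J.-F. Cardoso. Blind signal separation: statistical principles. \emph{Proc. IEEE} 86, 1998.
\bibitem{ChenBickel} A. Chen and P. J. Bickel. Efficient independent component analysis. \emph{Ann. Statist.} 34, 2006.
\bibitem{CHL} H. Choo, Y. Han, and J. O. Lee. Optimal weak detection in non-Gaussian spiked random matrix models via joint linear spectral and entrywise statistics. arXiv:2612.27413, 2026.
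\bibitem{CL} H. Choo and J. O. Lee. Free energy and fluctuations of generalized bipartite Sherrington--Kirkpatrick models and generalized Hopfield models. arXiv:2610.29055, 2026.
\bibitem{CG} J. E. Cohen and N. Gillis. Identifiability of complete dictionary learning. arXiv:1808.08765, 2018.
\bibitem{Flanders} H. Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.
\bibitem{GS} E. Gassiat and G. Stoltz. The van Trees inequality in the spirit of H\'ajek and Le Cam. \emph{Statist. Sci.} 39, 2024.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{Huber} P. J. Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{JCL} J. H. Jung, H. W. Chung, and J. O. Lee. Detection of signal in the spiked rectangular models. arXiv:2104.13517, 2021.
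\bibitem{JCL2} J. H. Jung, H. W. Chung, and J. O. Lee. Detection problems in the spiked matrix models. arXiv:2301.05331, 2023.
\bibitem{KB} R. Koenker and G. Bassett. Regression quantiles. \emph{Econometrica} 46, 1978.
\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{KKMPSU} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke. Reed--Muller codes achieve capacity on erasure channels. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{LP} O. Ledoit and S. P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151, 2011.
\bibitem{LW} O. Ledoit and M. Wolf. Nonlinear shrinkage estimation of large-dimensional covariance matrices. \emph{Ann. Statist.} 40, 2012.
\bibitem{LKZ} T. Lesieur, F. Krzakala, and L. Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Allerton Conference}, 2015.
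\bibitem{LinPan} Z. Lin and G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173, 2024.
\bibitem{MS} R. Meshulam and P. \v{S}emrl. Locally linearly dependent operators. \emph{Pacific J. Math.} 203, 2002.
\bibitem{Odl} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47, 1988.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{Rogozin} B. A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 1961.
\bibitem{RBG} L. R\'onyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.} 14, 2001.
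\bibitem{Smith} R. L. Smith. Nonregular regression. \emph{Biometrika} 81, 1994.
\bibitem{SWW} D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. arXiv:1206.5882, 2012.
\bibitem{SQW} J. Sun, Q. Qu, and J. Wright. Complete dictionary recovery over the sphere. arXiv:1504.06785, 2015.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WV} Y. Wu and S. Verd\'u. R\'enyi information dimension: fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\end{thebibliography}
\end{document}
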